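# The Positional Budget of Transformers with Short Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal Transformer can obtain positional information from convolutions, from its mask, and from rotary embeddings. We determine the exchange rate between the three. Consider $L$ blocks with $d$ rotary pairs and attention accurate to $e^{-p}$, reading $T$ tokens from a source of entropy rate $h$. Let $w$ be the receptive field of the **query and MLP filters alone**. We prove that copying and fixed-lag retrieval have a sharp threshold at

$$wh+(L+d)p=\log T.$$

Below it, no choice of weights reliably beats guessing on uniformly random text. Above it, three further blocks bring the error to zero. **Key and value filters do not enter the threshold**, even when they are infinitely long. In exact arithmetic, at fixed depth and without rotary embeddings, the line $wh=\log T$ separates polylogarithmic from polynomial network size, where size includes weight magnitude.

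## 1 Introduction

Short convolutions can partly replace positional encodings (Li et al., 2025; Allen-Zhu, 2025). Anonymous (2027), the starting point of this work, reports substitution in both directions: larger kernels reduce reliance on the position signal of the causal mask, and rotary embeddings (RoPE) make filters easier to shorten. That paper also proves that a size-2 key or value filter lets one head distinguish all orderings of linearly independent tokens, while a query filter must span the sequence. It concludes that queries gain no positional information from short convolutions.

In long sequences, however, tokens repeat, and existing theory does not say how much convolution is then needed. Jelassi et al. (2024) and Li et al. (2025) give sufficient conditions, by matching $n$-grams that occur only once. Dawes et al. (2026) analyze the correlations that local mixing induces. The closest impossibility results concern worst-case strings (Huang et al., 2025; Li & Cotterell, 2026) or long runs of one token (Barbero et al., 2024; Guo et al., 2026). They leave open whether a deep model can extend a short window by attention on typical inputs. We answer this with matching bounds for every stationary ergodic source of positive entropy.

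**Finding one's own position.** To read a token at a fixed offset, a position must tell itself apart from $T$ others, which takes $\log T$ nats. We show that each token in the query window supplies $h$ nats, and that each attention layer and each rotary pair supplies $p$. These contributions add.

**The role of keys and values.** A key or value filter stores local context in the cache. A position can read its own entry only after it has identified itself. These filters are therefore useful above the threshold, but cannot move it.

**Contributions.**

- **Structure.** On every input, up to small errors in attention, a Transformer is a table indexed by $w$-grams and rotary phases whose entries are rarely rewritten (Theorem 1).
- **A sharp threshold.** We prove the additive law above, with the same constant in the lower and upper bounds (Theorem 2).
- **Exact arithmetic.** The convolution term remains sharp for RMSNorm–SwiGLU networks without any error model (Theorem 3).
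- **Placement.** For retrieving the previous token, one extra query tap does what no key and value filters can do at subpolynomial size (Corollary 4).

## 2 Preliminaries

**Blocks.** The input is $z_1,\dots,z_n$, and the initial state at $t$ is an embedding of $z_t$. Each of the $L\ge1$ blocks has at most $H$ heads and maps states $X$ to states $X'$. A head computes

$$q_t=\phi(X_t,\dots,X_{t-k_Q+1}),\qquad a_t=\operatorname{softmax}\big(\langle \mathbf R^tq_t,\mathbf R^s\kappa_s\rangle\big)_{s\le t},\qquad o_t=\sum_{s\le t}a_{ts}v_s .$$

The key $\kappa_s$ and value $v_s$ are arbitrary functions of $X_1,\dots,X_s$. The block then computes

$$Y_t=\psi(X_t,\dots,X_{t-k_Q+1},o_t^1,\dots,o_t^H),\qquad X'_t=\chi(Y_t,\dots,Y_{t-k_M+1}).$$

Positions $t\le0$ hold a padding symbol. The prediction $\pi_t$ is a distribution computed from the final state at $t$.

The maps $\phi,\psi,\chi$ and the widths are arbitrary. The definition thus covers pre-norm, post-norm, SwiGLU, short filters on queries and MLP projections, and short or long filters on keys and values. Sliding-window heads of span $k_Q$ fit inside $\psi$. We write $B\ge1$ for an upper bound on all products $\|q_t\|\|\kappa_s\|$.

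**Query window.** With filter sizes $k_Q^\ell,k_M^\ell$ in block $\ell$, set

$$w=1+\sum_{\ell=1}^L\big(k_Q^\ell-1\big)+\sum_{\ell=1}^L\big(k_M^\ell-1\big).$$

The *window* at $t$ is $(z_{t-w+1},\dots,z_t)$.

**RoPE.** The matrix $\mathbf R$ rotates $d$ coordinate pairs by angles $\omega_1,\dots,\omega_d$ and fixes all other coordinates. All heads and blocks share these angles. The case $d=0$ is NoPE.

**Precision.** In an *$\eta$-execution*, each row $a_t$ may be replaced by any probability vector on $\{1,\dots,t\}$ within total variation distance $\eta$. Later layers use the perturbed states, and the bound $B$ applies to all executions. We put $p=\log(1/\eta)$, with $\eta\le1/8$. Logarithms are natural.

**Sources.** The string $x_1,\dots,x_T$ has an alphabet of size $V\ge2$. It is drawn from one of the following:

- a *fixed source*, meaning a stationary ergodic process with entropy rate $h>0$;
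- a *uniform source*, meaning independent uniform tokens, where $V$ may grow with $T$ and $h=\log V$.

**Tasks.** Inputs begin with two special anchor tokens $\mathsf a,\mathsf b$.

- In $\mathrm{Lag}_m$, the input is $\mathsf a\,\mathsf b\,x_1\cdots x_T$, and the target at $x_j$ is $x_{j-m}$ for $j>m$. We assume $w\le m\le\sqrt T$, so the target lies outside the window.
- In $\mathrm{Copy}$, the input is $\mathsf a\,\mathsf b\,x_1\cdots x_T\,\#\,x_1\cdots x_{T-1}$. From $\#$ onward, the targets are $x_1,\dots,x_T$.

For targets $y_t$, the *error* is the average of $1-\pi_t(y_t)$ and the *loss* is the average of $-\log\pi_t(y_t)$. Taking the supremum over $\eta$-executions and then the expectation over $x$ defines $\mathrm{err}_\eta$ and $\mathrm{loss}_\eta$. The subscript $0$ denotes exact arithmetic.

Let $\Phi(\epsilon)=-\epsilon\log\frac{\epsilon}{V-1}-(1-\epsilon)\log(1-\epsilon)$, and let $\epsilon_*\in(0,1-1/V]$ solve $\Phi(\epsilon_*)=h$. For a uniform source, $\epsilon_*=1-1/V$ is the error of guessing. As $T\to\infty$, a sequence of networks

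- **fails** if its error is at least $\epsilon_*-o(1)$ and, for a fixed source, its loss is at least $h-o(1)$;
- **succeeds** if its error tends to $0$ and, for a fixed source, so does its loss.

On $\mathrm{Copy}$, loss $h$ is what an ideal predictor attains without seeing the first copy.

## 3 Convolutions and Representational Diversity

Our first result limits how often the representation of a given window can change. It assumes nothing about the data. For $n\ge3$, put

$$\Lambda=16Hw(B+\log n)/\eta .$$

**Theorem 1.** *Positions can be assigned at most $\Lambda^d$ phase types, independently of the input, such that every input has an $\eta$-execution with the following property. The positions with a given window and phase type, listed in increasing order, split into at most $\Lambda^L$ consecutive groups, and the final state is constant on each group.*

The proof is in Appendix A. In particular, an input with $N$ distinct windows has at most $N\Lambda^{L+d}$ distinct final states in this execution, whatever the width and the key and value filters.

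The reason is that, for a fixed query, the softmax denominator only increases with time. The attention row cannot move by $\eta$ until the denominator grows by a factor of about $1+\eta$, and this happens few times. Related monotonicity underlies the fixed-precision analysis of Li & Cotterell (2025), and Blumer et al. (2026) study local dynamics under a frozen cache. What we need here is an explicit count for each window, with the cache left arbitrary.

## 4 Convolutions and the Positional Budget

Define the **positional budget**

$$\mathcal I=wh+(L+d)p .$$

All parameters may depend on $T$.

**Theorem 2.** *Suppose that $\log\log T=o(p)$ and $\mathcal I/\log T\to\rho<\infty$. For either task and either kind of source, the following hold at precision $p$.*

1. *If $\rho<1$, every sequence of networks with $\log(HB)=o(p)$ fails. This holds for all weights, widths, rotary frequencies, and key and value filters.*
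2. *If $\rho>1$, keep the prescribed filter sizes and append three blocks with $k_Q=k_M=1$. Then some choice of weights and geometric rotary frequencies succeeds.*

*In part 2, the residual width, $H$ and $B$ are polylogarithmic in $T$. Each MLP has one hidden layer of $e^p\operatorname{polylog}T$ ReLU and threshold units. There is no key filter, and only one value filter, of size $m-w+2$ for $\mathrm{Lag}_m$ and $\lceil 2\log T/h\rceil+1$ for $\mathrm{Copy}$.*

The proof is in Appendix B. When $p=o(\log T)$, the appended blocks leave $\rho$ unchanged, so the threshold is exact. It does not depend on how the taps are divided among layers, or between queries and MLPs.

**Lower bound.** Below the threshold, the table of Theorem 1 has a description of length $o(T)$. If it predicted a token outside the window well, it would compress the source below its entropy.

**Upper bound.** Each position builds an address from its window and from $L+d$ rounds of approximate time measurement. Errors can make the measurements of neighboring positions inconsistent, and the main step is to show that almost all addresses are distinct regardless. We use two known devices: counting against an anchor token (Weiss et al., 2021; Kazemnejad et al., 2023), and a final $n$-gram lookup (Jelassi et al., 2024). Thresholds of order $\log T$ divided by an entropy also occur in shotgun sequencing (Motahari et al., 2013).

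## 5 Convolutions and Weight Size

We now remove the error model. A *standard network* is a NoPE network as in Anonymous (2027): it has pre-norm or post-norm RMSNorm with stabilizer $\varepsilon>0$, SwiGLU MLPs, depthwise filters on the projections, and a linear softmax readout. Its *size* is at most $W\ge2$ if $W$ bounds all widths, the number of heads, $1/\varepsilon$, the magnitude of every parameter, and the $\ell_1$ norm of every filter.

**Theorem 3.** *Fix $L$, and suppose that $wh/\log T\to\rho<\infty$. For either task and either kind of source, the following hold in exact arithmetic.*

1. *If $\rho<1$, there is $c=c(L,\rho)>0$ such that all standard networks of size at most $T^c$ fail.*
2. *If $\rho>1$, then after appending three blocks as in Theorem 2, standard pre-norm networks of polylogarithmic size succeed.*

**Corollary 4.** *Consider standard networks of fixed depth, in exact arithmetic, on a fixed source.*

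1. *One head with a size-2 query filter succeeds at $\mathrm{Lag}_1$ at polylogarithmic size. With token shifts only on keys and values, of any length, success requires size $T^{\Omega(1)}$.*
2. *Allow long filters $(b_0,b_1g,b_1g^2,\dots)$ on queries and MLPs, with $|g|\le g_0$ for a fixed $g_0<1$, in place of short ones. Networks of size $T^{o(1)}$ still fail at $\mathrm{Copy}$.*

The proofs are in Appendix C. Part 1 of the corollary reverses the ranking of filters in Proposition 1 of Anonymous (2027). The two statements are compatible: in that proposition all tokens are distinct, so each position already has an address.

## 6 Discussion and Conclusion

**Convolutions encode position up to a horizon.** The longest usable context is $e^{(1+o(1))\mathcal I}$. Convolutions contribute the factor $e^{wh}$, so a given kernel is worth less on repetitive data. The additive law is consistent with both substitution effects observed by Anonymous (2027).

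**Query and MLP filters are interchangeable.** That paper finds that query filters can be shortened cheaply, in an experiment that leaves the MLP filters in place. Our results suggest ablating both together, on long low-entropy inputs.

**Scope.** The thresholds are asymptotic and concern per-token prediction given the correct prefix. They do not predict failure for a 24-block model at length 4096, whose budget far exceeds $\log T$. The term $(L+d)p$ is proved for worst-case attention errors. Whether training finds networks that attain the budget remains open.

## A Proof of Theorem 1

**Phase types.** Let $G=\lceil4\pi B/\eta\rceil$. For an integer $t$, obtain $\theta(t)\in[0,2\pi)^d$ by rounding each $\omega_it\bmod 2\pi$ down to a multiple of $2\pi/G$. The phase type of $t$ is $(\theta(t),\dots,\theta(t-w+1))$.

The $i$-th components of this tuple are determined by which of at most $wG$ arcs contains $\omega_it$. Hence there are at most $(wG)^d\le\Lambda^d$ phase types. The *type* of a position is its window together with its phase type.

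**The execution.** We proceed block by block. Fix a head, and let $\tilde q_t$ be $q_t$ rotated by the angles $\theta(t)$. Replacing $\mathbf R^tq_t$ by $\tilde q_t$ changes every score by at most $2\pi B/G\le\eta/2$. The derivative of softmax in a direction $\xi$ has $\ell_1$ norm at most $2\|\xi\|_\infty$, so the row moves by at most $\eta/2$ in total variation.

Define

$$Z_\tau(q)=\sum_{s\le\tau}e^{\langle q,\mathbf R^s\kappa_s\rangle},\qquad e_\tau(q)=\Big\lfloor \tfrac2\eta\log Z_\tau(q)\Big\rfloor .$$

For fixed $q$, the index $e_\tau(q)$ is nondecreasing in $\tau$. Since $-B\le\log Z_t(\tilde q_t)\le B+\log n$, the index $e_t(\tilde q_t)$ takes at most $E=2+2(2B+\log n)/\eta$ values.

At position $t$, let $\tau\le t$ be the first time with $e_\tau(\tilde q_t)=e_t(\tilde q_t)$. Use the softmax row of $\tilde q_t$ over $s\le\tau$, extended by zeros. This moves the row by a further

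$$1-Z_\tau(\tilde q_t)/Z_t(\tilde q_t)\le1-e^{-\eta/2}\le\eta/2 .$$

We have defined an $\eta$-execution. In it, two positions with the same pair $(\tilde q_t,e_t(\tilde q_t))$ use the same row, and so have the same head output.

**The groups.** Fix a type. We maintain an integer $b$ and a partition of the positions of this type into consecutive groups, with the following invariant: if $t,t'$ share a group, the current states at $t-j$ and $t'-j$ agree for $0\le j<b$. At the embedding, one group and $b=w$ suffice.

At an attention sublayer, put $b'=b-k_Q+1$. Fix a group, a head, and an offset $j<b'$ that is not padding. The invariant and the common phase type make $\tilde q_{t-j}$ constant on the group. Thus $e_{t-j}(\tilde q_{t-j})$ is nondecreasing along the group.

Cut the group wherever one of these at most $Hw$ sequences increases. This gives at most $HwE\le\Lambda$ pieces. On each piece, all arguments of $\psi$ at every offset $j<b'$ are constant, so the invariant holds with $b'$.

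The map $\chi$ lowers $b$ by $k_M-1$ and needs no cuts. After $L$ blocks, $b=1$ and there are at most $\Lambda^L$ groups. ∎

## B Proof of Theorem 2

**Facts about sources.** We use two theorems on stationary ergodic processes over a finite alphabet (see Shields, 1996). Almost surely, as $r\to\infty$:

- $-\frac1r\log P(x_1\cdots x_r)\to h$ (Shannon–McMillan–Breiman);
- $\frac1r\log\min\{j\ge1:x_{j+1}\cdots x_{j+r}=x_1\cdots x_r\}\to h$ (Ornstein & Weiss, 1993).

The second has the following consequence.

**(R)** *Fix $\delta>0$, and suppose that $rh=O(\log T)$ and $\Delta\le\max(1,e^{rh}T^{-\delta})$. The probability that the $r$-gram at a given place recurs at a positive distance less than $\Delta$, on either side, tends to $0$.*

This is vacuous when $\Delta\le1$. Otherwise, for a fixed source, $r\ge\delta\log T/h$ and $\Delta\le e^{r(h-\delta')}$ for a constant $\delta'>0$. The Ornstein–Weiss theorem then applies, and forward and backward return times have the same law by stationarity. For a uniform source, two $r$-grams at different places agree with probability $V^{-r}$, even if they overlap. A union bound gives $2T^{-\delta}$.

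### B.1 Lower bound

**Proposition 5.** *If $\limsup\,(wh+(L+d)\log\Lambda)/\log T<1$, the networks fail at precision $p$.*

Under the hypotheses of part 1, $w=O(\log T)$ and $\log\Lambda=(1+o(1))p$. So the proposition implies part 1.

**Typical windows.** Choose $\delta>0$ such that the limsup is below $1-2\delta$. There is a set $\mathcal U$ of $w$-grams with $|\mathcal U|\le e^{wh}T^\delta$ and probability $1-o(1)$.

For a uniform source, or when $V^w\le T^\delta$, take all $w$-grams. Otherwise take those of probability at least $e^{-wh}T^{-\delta}$. In that case $w\ge\delta\log T/\log V$ and $\delta\log T\ge\delta hw$, so Shannon–McMillan–Breiman applies.

Call a position *regular* if it has a target and its window is in $\mathcal U$. Let $J(x)$ count the source indices that are not the target of a regular position. Then $\mathbb EJ\le\sqrt T+w+T\,(1-P(\mathcal U))$. For both kinds of source,

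$$\mathbb EJ\cdot\log V=o(T).$$

**Tables.** Let $\mathcal P$ be a finite family of token distributions with $\log|\mathcal P|=O(\log T)$. A *table* $f$ assigns, to each type with window in $\mathcal U$, a step function $\{1,\dots,n\}\to\mathcal P$ with at most $\Lambda^L$ pieces. A piece is specified by its start and its value. So the number $M$ of tables satisfies

$$\log M\le|\mathcal U|\Lambda^{L+d}\log(n|\mathcal P|)\le T^{1-\delta}\,O(\log T)=o(T).$$

Write $f_t$ for the value at time $t$ of the function assigned to the type of $t$. Set

$$Q_f(x)=V^{-J(x)}\prod_{t\text{ regular}}f_t(y_t).$$

This is a probability distribution on strings. For $\mathrm{Copy}$, generate $x$ from left to right: the window that predicts $x_i$ contains only earlier source tokens. For $\mathrm{Lag}_m$, generate $x$ from right to left: that window contains only later tokens, because $m\ge w$. In both cases, the tokens already generated determine whether the position is regular and, if so, determine $f_t$.

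Let $\bar Q$ be the uniform mixture of all $Q_f$. The entropy of $x_1\cdots x_T$ is at least $Th$, so $\mathbb E[-\log\bar Q(x)]\ge Th$. Also $\bar Q\ge Q_f/M$ for every $f$. Therefore, even when the table is chosen as a function of $x$,

$$\mathbb E\sum_{t\text{ regular}}-\log f_t(y_t)\ \ge\ Th-o(T).\tag{1}$$

**Loss.** Let the source be fixed, and use the execution of Theorem 1. On each group, $\pi_t$ is constant. Replace it by the empirical distribution of the targets at the regular positions of that group, or by any point mass if there are none. By Gibbs' inequality, this does not increase the total loss at regular positions.

The result is a table with $|\mathcal P|\le(T+1)^V$. Losses at other positions are nonnegative, so (1) gives $\mathrm{loss}_\eta\ge h-o(1)$.

**Error.** In the same execution, let each group guess the most frequent target among its regular positions. Let $F$ count the wrong guesses at regular positions. Then $F\le\sum_t(1-\pi_t(y_t))$.

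Put $\epsilon=\mathbb EF/(T-\mathbb EJ)$. Then $\epsilon\le1-1/V$ and $\mathrm{err}_\eta\ge\epsilon-o(1)$. Give each guess probability $1-\epsilon$, and every other token probability $\epsilon/(V-1)$. This is a table with $|\mathcal P|\le V$, for which (1) reads

$$(T-\mathbb EJ)\,\Phi(\epsilon)\ge Th-o(T).$$

Hence $\Phi(\epsilon)\ge h-o(1)$. For a fixed source, $\Phi$ is continuous and strictly increasing on $[0,1-1/V]$, so $\epsilon\ge\epsilon_*-o(1)$. For a uniform source, $h-\Phi(\epsilon)$ is the relative entropy of $\mathrm{Bernoulli}(\epsilon)$ with respect to $\mathrm{Bernoulli}(1-1/V)$. Pinsker's inequality gives the same conclusion. ∎

### B.2 Upper bound

**Notation.** Let $\beta=\log(n/\eta)$. Encode tokens by distinct sign vectors $c(z)$ of length $\lceil\log_2(V+3)\rceil$. The embedding also holds a constant $1$ and indicators of the three special tokens.

We use no normalization, and every sublayer writes into fresh residual coordinates. Rotating coordinates are zero unless stated otherwise. Let

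$$\operatorname{clip}(y)=\operatorname{ReLU}(2y+1)-\operatorname{ReLU}(2y-1)-1\in[-1,1].$$

Say that $\kappa\in[-1,1]^N$ *matches* $c\in\{\pm1\}^N$ if $\|\kappa-c\|_1<1$. A vector matches at most one sign vector. All claims below hold in every $\eta$-execution.

**Lemma 6 (lookup).** *Let a head have scores $\beta\langle c,\kappa_s\rangle$, where $c$ is a sign vector and all key and value entries lie in $[-1,1]$. Suppose that some visible key equals $c$, and that all visible keys matching $c$ carry the same sign vector $v$ as their value. Then $\operatorname{clip}(o_t)=v$.*

*Proof.* We have $\langle c,\kappa\rangle=N-\|\kappa-c\|_1$. So the keys that do not match have total weight at most $ne^{-\beta}=\eta$, and at most $2\eta$ after perturbation. Thus $\|o_t-v\|_\infty\le4\eta\le1/2$. ∎

**Step 1: loading the window.** We fill slots $0,\dots,w-1$ so that slot $i$ at position $t$ holds $c(z_{t-i})$ when $t>i$, and has entries in $[-1,1]$ otherwise. Slot $0$ is the embedding.

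Suppose that slots $0,\dots,j$ are filled before a block. For $1\le i<k_Q$, use a head whose query is slot $j$ shifted by $i$, and whose key and value are slot $0$. When $t>j+i$, the query is $c(z_{t-j-i})$, and Lemma 6 returns this code. The MLP clips it into slot $j+i$.

The same MLP fills $k_M-1$ further slots. It uses copies of the hidden units that clip the last slot, with their pre-activations shifted by $1,\dots,k_M-1$. After block $L$, all $w$ slots are filled.

One more head in block 1 gives $\#$ the score $\beta$ and value $1$, and every other token the score $0$ and value $-1$. Its clipped output is a *flag*, equal to $-1$ before $\#$ and to $1$ from $\#$ onward.

**Step 2: reading the rotary phases.** A head *reads* $y\in[0,1]$ if its output $o\in[0,1]$ is within $2\eta$ of $y$. Threshold units then store the *digit* $g=\lfloor o/\eta\rfloor$ as a sign vector of length $O(p)$. The anchor indicators switch these units off, so anchors store the zero vector. A digit $g$ implies

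$$(g-2)\eta\le y<(g+3)\eta.\tag{2}$$

Put $\gamma=44\eta$, which is below $1$ for large $T$, and $\omega_i=\pi/(n\gamma^{i-1})$. For each $i\le d$, block 1 has a head that uses the $i$-th rotary pair to give $\mathsf a$ the score $\beta+\cos(\omega_i(t-1))$. It gives $\mathsf b$ the score $\beta$ and all other tokens the score $0$. With the indicator of $\mathsf a$ as value, it reads $\sigma(\cos(\omega_i(t-1)))$, where $\sigma$ is the logistic function. A second head does the same with the sine.

The $2d$ digits partition the non-anchor positions into *classes of level $0$*. If $d=0$, there is one class. The *hull* of a class is the smallest interval containing it. We will construct classes of levels $j=0,\dots,L$ with two properties:

- **(A$_j$)** A class with at least two elements has at most $n\gamma^{d+j}$ elements.
- **(B$_j$)** Every position lies in at most $5^j40^{2d}$ hulls.

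Both are clear for $j=d=0$. For $d\ge1$, let $t,t'$ share a class of level $0$. Since $1/6\le\sigma'\le1/4$ on $[-1,1]$, (2) shows that their cosines differ by at most $30\eta$, as do their sines. So $\omega_i(t-t')$ is within $\frac\pi2\cdot30\sqrt2\,\eta<67\eta$ of $2\pi\mathbb Z$.

If $|t-t'|\le n\gamma^{i-1}$, then $\omega_i|t-t'|\le\pi$, and therefore

$$\omega_i|t-t'|\le67\eta,\qquad |t-t'|\le n\gamma^i/2.\tag{3}$$

By induction, (3) holds for all $i\le d$. A set of at least two integers has size at most twice its diameter, which gives (A$_0$).

If $\tau$ lies in the hull of the class of $t$, then (3) gives $\omega_i|\tau-t|\le67\eta$. Each quantity read at $t$ is thus within $17\eta$ of the corresponding quantity at $\tau$. By (2), $\tau$ leaves at most $40$ choices for each digit of $t$. This gives (B$_0$).

**Step 3: refining with the mask.** For $j=1,\dots,L$, block $j+1$ builds level $j$. Let $\lambda_t\in\{\pm1\}^N$ concatenate the digits stored so far, and let $\nu=\max(1,n\gamma^{d+j-1})$.

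Use a head with score $\beta(\langle\lambda_t,\lambda_s\rangle-N)$ on non-anchor positions $s$, score $\log\nu$ on $\mathsf a$, and score $-\beta$ on $\mathsf b$. These scores are bilinear in the stored coordinates, because $\lambda_s=0$ at the anchors. Positions other than $\mathsf a$ and the class of $t$ have total unnormalized weight at most $\eta$. With the indicator of $\mathsf a$ as value, the head therefore reads

$$\frac{\nu}{\nu+\operatorname{rk}(t)},$$

where $\operatorname{rk}(t)$ is the rank of $t$ in its class of level $j-1$. The new digit splits this class into classes of level $j$.

By (A$_{j-1}$), ranks are at most $\nu$. On $[0,\nu]$, the map $y\mapsto\nu/(\nu+y)$ has slope at least $1/(4\nu)$ in absolute value. So (2) shows that ranks within a new class differ by at most $20\eta\nu$. If that class has at least two elements, its size is at most $40\eta\nu$. Its parent then also has at least two elements, so $\nu=n\gamma^{d+j-1}$. This gives (A$_j$).

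Suppose that $\tau$ lies in the hull of a new class. Then it lies in the hull of the parent. The number $y$ of elements of the parent up to $\tau$ lies between the ranks of two members of the new class. Hence $\nu/(\nu+y)$ satisfies (2) with the digit of that class. At most five digits qualify for each parent, which gives (B$_j$).

**Step 4: most addresses are unique.** Let $\delta=(\rho-1)/2$ and $\Delta=\max(1,e^{wh}T^{-\delta})$. By (B$_L$), the diameters of the classes of level $L$ sum to at most $1600^{L+d}n$. So at most $1600^{L+d}n/\Delta$ classes have diameter at least $\Delta$. By (A$_L$), the number of positions in those classes is at most

$$\frac{n^2(1600\gamma)^{L+d}}{\Delta}\le n^2\,T^\delta e^{-\mathcal I}\,70400^{L+d}=T^{1-\delta+o(1)}.\tag{4}$$

Here we used $L+d=O(\log T/p)=o(\log T)$.

The *address* of a position concatenates its flag, its window slots and its digits. Put $r=\lceil2\log T/h\rceil$. Call a position *inner* if its last $\max(w,r+1)$ tokens lie in one copy of the source. All but $O(\log T)$ positions are inner, and inner addresses are sign vectors. Call a position *good* if it is inner and the address of no other position matches its own.

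Two inner positions with equal addresses lie in the same copy, have the same window, and share a class. So either that class is counted in (4), or the window recurs at distance less than $\Delta$. Among the remaining inner positions, whose addresses are distinct, each non-inner address matches at most one.

The number of positions that are not good is therefore at most $o(T)$ plus the number of such recurring windows. This bound does not depend on the execution. By (R), its expectation is $o(T)$.

**Step 5: retrieval.** In block $L+2$, use the address as both query and key. By Lemma 6, each good position retrieves its own value whenever that value is a sign vector.

For $\mathrm{Lag}_m$, let the value be slot $w-1$ shifted by $m-w+1$. Every good position with a target then obtains the code of that target.

For $\mathrm{Copy}$, let the value consist of slot $0$ shifted by $0,\dots,r$. A good position holding $x_j$ obtains the codes of $x_{j-r},\dots,x_j$. In block $L+3$, take the last $r$ of these codes as query, the first $r$ as key, and slot $0$ as value. By Lemma 6, the position of $x_j$ in the second copy retrieves $c(x_{j+1})$ provided that:

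1. this position and the position of $x_{j+1}$ in the first copy are good;
2. the $r$-gram $x_{j-r+1}\cdots x_j$ occurs only once in $x$;
3. every key that matches the query belongs to a good position.

In expectation, condition 1 fails for $o(T)$ indices by Step 4, and condition 2 fails for $o(T)$ indices by (R). Queries that satisfy both are distinct. So each position that is not good violates condition 3 for at most one of them.

**Readout and size.** In both tasks, the retrieved vector $\hat c$ has entries in $[-1,1]$. It is the correct code outside a fraction of targets whose worst case over executions has expectation $\zeta=o(1)$.

Use the logits $\alpha\langle\hat c,c(y)\rangle$. With $\alpha=\log(VT)$, the error tends to $0$. For a fixed source, instead let $\alpha\to\infty$ so slowly that $\alpha\le\log T$ and $\alpha\zeta\to0$. The loss, which bounds the error, is then at most $Ve^{-2\alpha}+O(\alpha\zeta)=o(1)$.

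Finally, $w\log V$, $r\log V$, $(L+d)p$ and $\beta$ are all $O(\log T)$. This gives the stated bounds on the residual width, $H$ and $B$. Each digit uses $O(1/\eta)$ threshold units. ∎

## C Proofs of Theorem 3 and Corollary 4

**Lower bound.** Implied constants here depend only on $L$. In every execution of a standard network of size $W$, attention outputs are convex combinations of values. Hence all activations, and $B$, are at most $W^{O(1)}$.

On this range, every operation is $W^{O(1)}$-Lipschitz in the maximum norm over positions and coordinates, uniformly in $n$. For filters this follows from the $\ell_1$ bound, and for RMSNorm from the bound on $1/\varepsilon$. For attention it follows from the softmax derivative bound in Appendix A.

Perturbing a row changes a head output by at most $\eta W^{O(1)}$. By induction over the sublayers, the logits of any $\eta$-execution are within $\eta W^C$ of the exact logits, for some $C=C(L)$.

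Let $W=T^c$ and $\eta=T^{-c(C+1)}$. Every log-probability then changes by at most $2T^{-c}$. So $\mathrm{err}_\eta\le\mathrm{err}_0+o(1)$ and $\mathrm{loss}_\eta\le\mathrm{loss}_0+o(1)$. Moreover,

$$L\log\Lambda=O(c\log T)+O(\log\log T).$$

For $c$ small in terms of $L$ and $1-\rho$, Proposition 5 applies. This proves part 1.

**Upper bound.** Use the construction of Appendix B.2 with $\eta=1/8$, omitting Steps 2 and 3. There is one class, and its diameter is below $n<\Delta=T^{\rho-\delta+o(1)}$. Thus no class has diameter at least $\Delta$, and the rest of Steps 4 and 5 applies unchanged. The network has only ReLU units, and its widths and weights are polylogarithmic.

To make it standard, add a residual coordinate equal to a large number $A$, which no projection reads. Let $D$ be the residual width, and give RMSNorm the gain $A/\sqrt D$ and stabilizer $1$. On the other coordinates it acts as

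$$X\mapsto X\big(1+(\|X\|^2+D)/A^2\big)^{-1/2}.$$

Replace each $\operatorname{ReLU}(y)$ by a SwiGLU unit with gate $Ay$, up-projection reading the constant $1$, and output weight $1/A$. We have $|\operatorname{SiLU}(Ay)/A-\operatorname{ReLU}(y)|\le1/A$.

Each sublayer therefore changes by at most $\operatorname{polylog}(T)/A$ on the relevant range. The original sublayers have polylogarithmic Lipschitz constants there, and the depth is fixed. Taking $A$ to be a large enough power of $\log T$ changes the logits by $o(1)$. This proves part 2. ∎

**Corollary 4.** One head from Step 1 retrieves the previous token on every input, and the conversion above makes it standard. With shifts only on keys and values, $w=1$ and $\rho=0$, so part 1 of Theorem 3 applies with $m=1$.

For long filters, let $W=T^{o(1)}$ and truncate every query and MLP filter after $k=\lceil\sqrt{\log W\log T}\,\rceil$ taps. The removed tail has $\ell_1$ norm at most $Wg_0^k/(1-g_0)$. Since $k/\log W\to\infty$, the Lipschitz bounds above show that the logits change by $o(1)$. The truncated network has $w=O(k)=o(\log T)$, so it fails at $\mathrm{Copy}$ by part 1 of Theorem 3. Hence so does the original network. ∎
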